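# How Many Belief Points Does a Stochastic Bayesian Game Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to solve a dynamic game with private types is to store policies at finitely many sampled beliefs and interpolate between them. We ask how many belief points such a table needs, however it is trained, before it can be an $\epsilon$-perfect Bayesian equilibrium. We answer this for one-sided stochastic Bayesian games with two types, where the belief space is an interval. For general-sum games of fixed horizon, the worst case is $2^{\tilde\Theta(1/\epsilon)}$ points. The lower bound holds with two rounds, for every placement of the points and every rule for averaging their policies. The upper bound is independent of the number of states and rests on a quantitative mountain-climbing lemma. For zero-sum games, polynomially many points suffice. We also give a general-sum bound that is linear in the number of states, and show that this linear dependence is necessary.

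## 1 Introduction

In a game with private types, a strategy may depend on the whole history. Belief-based methods replace the history with the public belief about the type. Temporal-Induced Self-Play (TISP) [Chen et al., 2021] goes one step further. It samples $K$ beliefs in each round, trains one policy over the state space for each, and plays a weighted average of these policies. Function approximation handles the states, which may be very numerous, so the approach is attractive when $K$ is small and does not grow with their number.

Chen et al. state a guarantee for zero-sum games and report comparable empirical quality in general-sum games. They also observe that policies can be very sensitive to the belief. This raises a question that comes before any analysis of learning: *how large must $K$ be for some table of $K$ policies to be an approximate equilibrium?*

With two types, one might expect about $1/\epsilon$ points to suffice, since that many cover the belief space to accuracy $\epsilon$. We show that the true number is exponential in $1/\epsilon$. The results below are for a fixed horizon $L\ge2$ and a fixed number $A\ge6$ of actions of the informed player. The state space is $\Omega$.

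| Two-type games | Belief points for an $\epsilon$-PBE | Theorem |
|---|---|---|
| General-sum, necessary in the worst case | $2^{\Omega(1/\epsilon)}$ | 5.1 |
| General-sum, sufficient | $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ | 4.3 |
| General-sum, sufficient | $\lvert\Omega\rvert\cdot\mathrm{poly}(1/\epsilon)$ | 4.3 |
| Zero-sum, sufficient | $\mathrm{poly}(1/\epsilon)\cdot\log(2\lvert\mathcal A_2\rvert)$ | 4.5 |

The cause is equilibrium selection. As the belief varies, the equilibria at a state form a curve that can fold back on itself. One belief point selects a position on the curve of every state at once, and earlier play can force exponentially many combinations of positions. In our lower-bound game, the posterior has to identify the previous state among $2^{\Omega(1/\epsilon)}$ possibilities, although that state is independent of the type.

## 2 Related Work

Point-based methods for single-agent problems have error linear in the spacing of the belief points [Pineau et al., 2003]. For games, belief-based equilibria exist when beliefs do not depend on strategies [Nayyar et al., 2014]. Ouyang et al. [2017] and Vasal et al. [2019] give backward recursions that allow signaling, but exact equilibria of this form can fail to exist [Tang et al., 2023; 2024]. We know of no earlier bound, upper or lower, on the number of belief points in general-sum games with signaling that is uniform in the state space.

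For zero-sum games, Chen et al. [2021] state an error bound linear in the spacing. We do not use it. Its proof controls the time average of the continuation strategies, whereas test-time play queries the table at a single posterior. The two need not agree, which is a known difficulty in decomposing such games [Burch et al., 2014]. Sokota et al. [2023], building on Perolat et al. [2021], show that entropy regularization removes this difficulty and makes equilibria continuous in the belief. Our zero-sum result uses their idea and adds a polynomial Lipschitz bound for each type's value.

Our constructions borrow several other ideas. Promised continuation values are standard [Abreu et al., 1990]. So is recording information in small perturbations of play (see Barlo et al. [2009]). Simon et al. [2021] study topological properties of equilibrium correspondences over beliefs. Traversing several curves at equal height is the mountain-climbing problem [Whittaker, 1966; Goodman et al., 1989]. Lemma 4.2 is a discrete relative, with an explicit length bound, of the crookedness factorization theorem for the pseudo-arc (see Bartoš and Kubiś [2022, Theorem 2.24]). The nested folds in our lower bound also resemble crooked maps.

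## 3 Preliminaries

### 3.1 One-Sided Stochastic Bayesian Games

We use the model of Chen et al. [2021] with two types. Player 1 privately learns $\lambda\in\{+1,-1\}$, drawn from a prior $p^0$ with full support. An initial state is drawn independently from a finite set $\Omega$.

In each round $l=0,\dots,L-1$, the players see the state $s$ and simultaneously choose $a\in\mathcal A_1$ and $c\in\mathcal A_2$. Both sets are finite, and $A=|\mathcal A_1|\ge2$. Player $i$ earns $u_i^\lambda(s,a,c)\in[-1,1]$, and the next state is drawn from $P(\cdot\mid s,a,c)$. States and actions are public, while payoffs are not observed during play. The discount factor is $\gamma\in(0,1]$. The game is *zero-sum* if $u_2^\lambda=-u_1^\lambda$.

A *belief-based profile* consists of mixed actions $\sigma_l^\lambda(\cdot\mid s,b)$ for player 1 and $y_l(\cdot\mid s,b)$ for player 2. The belief $b$ starts at $p^0$. After action $a$ it becomes $b'_\lambda\propto b_\lambda\sigma_l^\lambda(a\mid s,b)$. Any rule may be used after an action of probability zero.

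**Definition 3.1 (Table).** A *$K$-point table* has, in each round $l$, at most $K$ sample beliefs with associated policies $\pi_{l,k}=(\sigma^+_{l,k},\sigma^-_{l,k},y_{l,k})$ over states. It plays
$$\pi_l(\cdot\mid s,b)=\sum_k\omega_{l,k}(b)\,\pi_{l,k}(\cdot\mid s),$$
where the weights $\omega_{l,k}(b)$ are nonnegative and sum to one. The table is *closed* if each sample belief gives all its weight to its own policy, and the belief at every history is a sample belief.

TISP uses inverse-square-distance weights with a small cutoff. Our lower bound allows arbitrary weights. Our upper bounds produce closed tables, so they hold for every interpolation rule that is exact at the samples. This includes nearest neighbor, linear interpolation, and the TISP rule in the limit of vanishing cutoff.

### 3.2 Equilibrium Concepts

**Definition 3.2.** A profile is an *$\epsilon$-perfect Bayesian equilibrium* ($\epsilon$-PBE) if, at every history, neither type of player 1 can gain more than $\epsilon$ from that point on, and neither can player 2 under the current belief. It is an *on-path $\epsilon$-equilibrium* if this holds at histories of positive probability, with player 1's gain averaged over types under the current belief.

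Deviations may depend on the entire history. We prove the upper bounds for the first notion and the lower bound for the weaker second one. Throughout, $0<\epsilon\le1$.

## 4 Constructing Belief Tables

We first define a chart, which relaxes a table by allowing several entries at the same belief (Sec. 4.1). We convert charts into closed tables (Sec. 4.2). We then build charts for general-sum games (Sec. 4.3) and zero-sum games (Sec. 4.4). We use the parameters
$$\delta=1/\lceil58L^3/\epsilon\rceil,\qquad \eta=\delta/A,\qquad R_l=(l+1)\lceil\ln(1/\eta)\rceil .$$
Let $\Delta_\eta$ be the set of distributions on $\mathcal A_1$ with all entries at least $\eta$.

### 4.1 Charts

Write $b(\theta)$ for the belief whose log-odds exceed those of the prior by $\theta$. Bayes' rule then adds
$$\ell_\sigma(a)=\ln\big(\sigma^+(a)/\sigma^-(a)\big)$$
to $\theta$. A *value* is a vector $v=(v_i^\lambda)\in\mathbb R^4$. Given a state $s$ and continuation values $w(a,s')\in\mathbb R^4$, put
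$$Q_i^\lambda(a,c)=u_i^\lambda(s,a,c)+\gamma\sum_{s'}P(s'\mid s,a,c)\,w_i^\lambda(a,s'),$$
extended bilinearly to mixed actions. We say that $(\sigma,y)$ *supports* $v$ at $(s,\theta)$, with continuation $w$ and error $\nu$, if for all $i,\lambda,a,c$,
$$|Q_i^\lambda(\sigma^\lambda,y)-v_i^\lambda|\le\nu,\tag{S1}$$
$$Q_1^\lambda(a,y)-v_1^\lambda\le\nu,\tag{S2}$$
$$\sum_\lambda b_\lambda(\theta)\big(Q_2^\lambda(\sigma^\lambda,c)-v_2^\lambda\big)\le\nu.\tag{S3}$$

**Definition 4.1 (Chart).** A *chart of width $M$* has sets of labels $X_0,\dots,X_L$, each of size at most $M$. A label $k\in X_l$ carries a number $\theta_k$ and, for each state, a value $v_k(s)$ with $\|v_k(s)\|_\infty\le2(L-l)$. Some *initial label* in $X_0$ has $\theta_k=0$.

For each $l<L$, $k\in X_l$ and state $s$, the chart specifies $\sigma^\pm\in\Delta_\eta$, a mixed action $y$, and successors $k_a\in X_{l+1}$ for $a\in\mathcal A_1$, such that:

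- **(C1)** $|\theta_k+\ell_\sigma(a)-\theta_{k_a}|\le2\delta$ for all $a$.
- **(C2)** $(\sigma,y)$ supports $v_k(s)$ at $(s,\theta_k)$ with continuation $v_{k_a}(s')$ and error $11L\delta$.

### 4.2 Steering the Belief

A table sees the belief but not the label. We therefore give each label its own fine grid of beliefs near $\theta_k$. A small change to player 1's mixed actions puts every posterior exactly on the grid of the intended successor.

**Lemma 4.1.** *A chart of width $M$ yields a closed table with $O(MLA/\delta^2)$ points that is an $\epsilon$-PBE.*

The proof is in Appendix A.

### 4.3 Backward Induction along a Universal Walk

Suppose the labels of round $l+1$ form a path from low beliefs to high beliefs, with values changing slowly at every state. A parametric fixed-point theorem then gives each state in round $l$ its own short path of approximate equilibria. These paths may reverse direction at different beliefs. To continue the induction, we must traverse all of them while keeping their beliefs equal. The next lemma does this at a cost independent of the number of paths.

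A *walk* is a map $g:\{0,\dots,n\}\to\mathbb Z$ with increments $\pm1$. A *word* is a finite sequence of signs. A word $W$ *leads from $p$ to $q$* in $g$ if there are positions $p=p_0,p_1,\dots,p_{|W|}=q$ with $|p_j-p_{j-1}|=1$ and $g(p_j)-g(p_{j-1})=W_j$.

**Lemma 4.2 (Universal walk).** *For $m\ge0$ and $N\ge1$, there is a word of length less than $(2N+2)^m$ that leads from $0$ to $n$ in every walk $g:\{0,\dots,n\}\to\{0,\dots,m\}$ with $n\le N$, $g(0)=0$ and $g(n)=m$.*

**Theorem 4.3.** *Every two-type game has a closed $K$-point table that is an $\epsilon$-PBE, with*
$$K\le\min\Big\{\exp\!\big(O(L^4\epsilon^{-1}\log^2(LA/\epsilon))\big),\ \ |\Omega|\cdot(LA/\epsilon)^{O(1)}\Big\}.$$

Both proofs are in Appendix B. All implied constants in this section are absolute.

### 4.4 Zero-Sum Games

In a zero-sum game, regularization removes the folds. Restrict player 1 to $\Delta_\eta$, and in each round transfer $\tau H(y)$ from player 1 to player 2. Here $H$ is entropy and $\tau=\delta/\ln(2|\mathcal A_2|)$. Call a profile, possibly history-dependent, a *soft equilibrium* if both types and player 2 choose optimal mixed actions at every history of this modified game.

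**Lemma 4.4.** *From every round $l$, state $s$ and belief $b(\theta)$, a soft equilibrium exists. All soft equilibria give type $\lambda$ the same modified payoff $V_l^\lambda(s,\theta)$, which is $(32L^3/\tau)$-Lipschitz in $\theta$.*

**Theorem 4.5.** *Every two-type zero-sum game has a closed $K$-point table that is an $\epsilon$-PBE, with*
$$K=O\big(AL^{17}\epsilon^{-4}\log(LA/\epsilon)\log(2|\mathcal A_2|)\big).$$

The proofs are in Appendix C. We have not optimized the exponents.

## 5 The Lock Game

### 5.1 Game Setting

Fix $t\ge2$. The game has two rounds, no discounting and a uniform prior. Its states are the *combinations* $x\in\{\pm1\}^t$, the *dials* $j=1,\dots,t$, and a sink with zero payoffs. The initial state is a uniformly random combination. Player 1 has six actions $(z,r)\in\{\pm1\}\times\{-1,0,1\}$, and player 2 has actions $1,\dots,t$. The payoffs below are to be divided by 18, which puts them in $[-1,1]$.

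**Second round.** At a dial, player 2's action is read as a sign: $c=+1$ for action 1, and $c=-1$ otherwise. Let $f_j=(t+1-j)/(2t)$. The payoffs at dial $j$ are
$$u_1=zc+rc-|r|/2,\qquad u_2=(c-z)(\lambda+f_jz)+6r .$$
Let $\beta=\mathbb E\lambda$ under the current belief. The profile $c=z=r=-1$ is an equilibrium for $\beta\le f_j$, and $c=z=r=+1$ is one for $\beta\ge-f_j$. A mixed branch joins them. Thus each dial has one fold, and the folds are nested.

**First round.** At combination $x$, one designated action of player 1 is called *enter*. The other five give zero payoffs and lead to the sink. Define
$$\alpha_{kj}=\begin{cases}1&\text{if }j=k,\\-8&\text{if }j<k\text{ and }x_j\ne x_k,\\0&\text{otherwise.}\end{cases}$$
If player 1 enters and player 2 chooses $k$, then
$$u_1=6(1+2\lambda x_k),\qquad u_2=\frac1{4t}\sum_j\alpha_{kj},\qquad \Pr[\text{dial }j]=\frac{16-\alpha_{kj}x_j}{24t}.$$
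Each dial has probability between $1/(3t)$ and $1/t$. The remaining probability goes to the sink.

Suppose $k$ is the first dial whose play disagrees with $x$. The transitions make player 2 prefer an action of sign $x_k$. Then essentially only type $x_k$ enters, and the resulting belief forces dial $k$ to agree with $x$ after all. In equilibrium, therefore, the dials must display the combination.

### 5.2 Results

**Theorem 5.1.** *Let $\epsilon\le1/(10800\,t)$, and consider any belief-based on-path $\epsilon$-equilibrium of the Lock game.*

1. *If it is a $K$-point table, then $K\ge2^{t-1}\ge|\Omega|/4$.*
2. *However it is represented, there is a dial at which player 2's probability of action 1 alternates between at most $3/8$ and at least $5/8$ at least $(2^t-1)/t$ times as the belief increases.*

The proof is in Appendix D. Adding idle rounds and duplicate actions does not affect it, so Theorems 4.3 and 5.1 give our main result.

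**Corollary 5.2.** *Fix $L\ge2$ and $A\ge6$. Let $K^*(\epsilon)$ be the least $K$ such that every two-type game with these parameters has a $K$-point table that is an $\epsilon$-PBE. As $\epsilon\to0$,*
$$\Omega(1/\epsilon)\le\log K^*(\epsilon)\le O\big(\epsilon^{-1}\log^2(1/\epsilon)\big).$$

In the Lock game we may take $1/\epsilon=O(\log|\Omega|)$. Hence the factor $|\Omega|$ in Theorem 4.3 cannot be replaced by any smaller power of $|\Omega|$. Part 2 shows that the obstruction extends beyond tables: any continuous belief-based equilibrium policy has a Lipschitz constant exponential in $t$.

## 6 Discussion and Conclusion

With two types, a small state-independent set of belief points is enough for zero-sum games. For general-sum games it can fail regardless of the training method, because the belief must also serve as memory. This suggests giving general-sum policies an explicit memory input alongside the belief.

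Our bounds concern representation, and we do not claim that self-play finds these tables. A factor $\log^2(1/\epsilon)$ remains between the exponents in Corollary 5.2. The Lock game gives player 2 order $1/\epsilon$ actions, and we do not know whether a bounded number would do. The lower bound extends to more types by duplicating a type, but our upper bounds use that the belief space is one-dimensional. The corresponding rates for three or more types remain open.

## Appendix A: Proof of Lemma 4.1

The proof has four steps. We bound the effect of small perturbations, show how to steer posteriors, define the table, and verify equilibrium.

### A.1 Stability

**Lemma A.1.** *Suppose $\theta$, $v$ and $w$ change by at most $d$ in the sup norm, and each $\sigma^\lambda$ changes by at most $d$ in $\ell_1$. If $|Q|,|v|\le2L$ before and after, the error in (S1)–(S3) grows by at most $6Ld$.*

*Proof.* Each difference of the form $Q-v$ changes by at most $2Ld+2d\le4Ld$, and has absolute value at most $4L$. The belief changes by at most $d/2$ in $\ell_1$, which adds at most $2Ld$ in (S3). ∎

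The hypothesis $|Q|,|v|\le2L$ holds whenever values lie in the ranges of Definition 4.1.

### A.2 Steering

Let $\kappa=\delta\eta/4$ and $\rho=\kappa\delta/32=\delta^3/(128A)$.

**Lemma A.2.** *Given $\sigma^\pm\in\Delta_\eta$ and real numbers $(o_a)_{a\in\mathcal A_1}$, there are fully mixed $\tilde\sigma^\pm$ such that, for all $a$ and $\lambda$,*
$$\ell_{\tilde\sigma}(a)\in o_a+\rho\mathbb Z,\qquad|\ell_{\tilde\sigma}(a)-\ell_\sigma(a)|\le\delta,\qquad\|\tilde\sigma^\lambda-\sigma^\lambda\|_1\le\delta .$$

*Proof.* Choose $a_0$ with $\sigma^+(a_0)\ge\sigma^-(a_0)$. In $\sigma^+$, move mass $\kappa$ from another action to $a_0$. This changes each log-ratio by at most $\delta/2$.

Next multiply each entry of the new $\sigma^+$ by a factor in $[1,\exp\rho)$, so that its log-ratio to $\sigma^-$ lies in $o_a+\rho\mathbb Z$. The resulting vector $\mu$ has mass $1+\zeta$ with $0\le\zeta\le2\rho$, and $\mu(a_0)-\sigma^-(a_0)\ge\kappa$.

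Multiply both $\mu(a_0)$ and $\sigma^-(a_0)$ by $1-\xi$, where
$$\xi=\frac{\zeta}{\mu(a_0)-\sigma^-(a_0)}\le\frac\delta{16}.$$
The two vectors now have equal mass, and we normalize them. Neither of these last two operations changes a ratio, so the first two claims hold. Before normalization, each vector is within $2\kappa+2\rho+2\xi\le\delta/2$ of the original in $\ell_1$. Normalization at most doubles this distance. ∎

### A.3 The table

In round 0, keep only the initial label and give it the grid $G_k=\{0\}$. In round $l\ge1$, give the labels distinct offsets $o_k\in[0,\rho)$ and set
$$G_k=(o_k+\rho\mathbb Z)\cap[\theta_k-3l\delta,\ \theta_k+3l\delta].$$
The grids of one round are disjoint, and each has at most $6L\delta/\rho+1=O(LA/\delta^2)$ elements. The sample beliefs are $b(\theta)$ for $\theta$ in these grids.

At $\theta\in G_k$ and state $s$, take $\sigma$, $y$ and $(k_a)$ from the chart. Apply Lemma A.2 with offsets $o_{k_a}-\theta$, and play $(\tilde\sigma,y)$. The next belief coordinate $\theta+\ell_{\tilde\sigma}(a)$ lies in $o_{k_a}+\rho\mathbb Z$. By (C1), it is within $3l\delta+2\delta+\delta$ of $\theta_{k_a}$. So it lies in $G_{k_a}$, and the table is closed.

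By (C2) and Lemma A.1 with $d=3L\delta$, the pair $(\tilde\sigma,y)$ supports $v_k(s)$ at $(s,\theta)$ with error $\nu=29L^2\delta$.

### A.4 Verification

Consider a history in round $l$ with state $s$ and belief $b=b(\theta)$, where $\theta\in G_k$. Write $v=v_k(s)$. We claim:

1. The actual continuation payoff of player $i$, given type $\lambda$, is within $(L-l)\nu$ of $v_i^\lambda$.
2. Type $\lambda$ can obtain at most $v_1^\lambda+(L-l)\nu$.
3. Player 2 can obtain at most $\sum_\lambda b_\lambda v_2^\lambda+(L-l)\nu$.

All three hold for $l=L$, where $v=0$. The induction steps for the first two are (S1) and (S2).

For the third, suppose player 2 chooses $c$ and then sees $(a,s')$. Transitions do not depend on the type, so the posterior satisfies $\Pr[a]\,b'_\lambda=b_\lambda\tilde\sigma^\lambda(a)$. By induction, player 2's total is at most $\sum_\lambda b_\lambda Q_2^\lambda(\tilde\sigma^\lambda,c)+(L-l-1)\nu$. Now apply (S3).

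Every deviation therefore gains at most $2L\nu=58L^3\delta\le\epsilon$. ∎

## Appendix B: Proofs for General-Sum Games

### B.1 Proof of Lemma 4.2

We construct words $W_m$ by induction, with $W_0$ empty. Let $m\ge1$. Let $F$ be $W_{m-1}$ followed by $+1$, and let $B$ be $F$ with every sign negated. Fix a walk $g$ as in the lemma.

Suppose $g(p)=0$ and $g(q)=m$, with $p$ and $q$ in either order. The induction hypothesis gives two facts.

- If $g<m$ strictly between $p$ and $q$, then $F$ leads from $p$ to $q$. Indeed, all but the last step of this stretch is a walk from $0$ to $m-1$ within $\{0,\dots,m-1\}$.
- If $g>0$ strictly between $p$ and $q$, then $B$ leads from $q$ to $p$. This is the first fact applied to $m-g$.

Starting at position 0, use $F$ to reach the first visit to height $m$. Use $B$ to reach the next visit to height 0, and continue alternately. After at most $N$ uses of $F$, we reach a position $q$ of height $m$ beyond which $g$ never vanishes.

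Let $p$ be the last zero of $g$. Then $p<q$, and $0<g<m$ strictly between them. So $B$ leads from $q$ to $p$, and $FB$ leads from $p$ to itself. Hence $(FB)^N$ leads from $0$ to $p$.

Finally, $B$ leads from $n$ to $p$. Reversing that motion shows that $F$ read backward, denoted $F^{\rm rev}$, leads from $p$ to $n$. Set $W_m=(FB)^NF^{\rm rev}$. This word does not depend on $g$, and
$$|W_m|=(2N+1)(|W_{m-1}|+1)<(2N+2)^m.\qquad∎$$

### B.2 Proof of Theorem 4.3

We use Browder's theorem [Browder, 1960; see Solan and Solan, 2021]: *if $Z$ is a nonempty compact convex subset of a Euclidean space, $I$ is a compact interval, and $\Phi:I\times Z\to Z$ is continuous, then $\{(\theta,z):\Phi(\theta,z)=z\}$ has a connected component that projects onto $I$.*

Let $\mathcal B_l=[-R_l,R_l]\times[-(L-l),L-l]^4$. The corners of this box lie in $\delta\mathbb Z^5$, and it contains at most
$$N_0=(2R_L/\delta+1)(2L/\delta+1)^4$$
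points of that lattice. We construct labels $X_l=\{0,\dots,M_l\}$ backward in $l$, with the following invariant.

> For every state $s$, the points $(\theta_k,v_k(s))$ lie in $\mathcal B_l\cap\delta\mathbb Z^5$, and consecutive points differ by at most $\delta$ in each coordinate. Moreover, $\theta_0=-R_l$ and $\theta_{M_l}=R_l$.

In particular, some label has $\theta_k=0$. For $l=L$, list the multiples of $\delta$ in $[-R_L,R_L]$ in order, with zero values. Now suppose $X_{l+1}$ is given.

**Step 1: a connected set for each state.** Interpolate the labels of round $l+1$ linearly, obtaining $\hat\theta(\xi)$ and $\hat v(\xi,s')$ for $\xi\in[0,M_{l+1}]$. Fix $s$, and let
$$Z=\Delta_\eta^2\times\Delta(\mathcal A_2)\times[0,M_{l+1}]^{A}.$$
For $(\sigma,y,(\xi_a))\in Z$, define $Q$ using the continuation $w(a,s')=\hat v(\xi_a,s')$. For $\theta\in[-R_l,R_l]$, consider the continuous map
$$\begin{aligned}
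\sigma^\lambda&\mapsto\mathrm{Proj}\big(\sigma^\lambda+Q_1^\lambda(\cdot,y)\big),\\
y&\mapsto\mathrm{Proj}\Big(y+\sum_\lambda b_\lambda(\theta)Q_2^\lambda(\sigma^\lambda,\cdot)\Big),\\
\xi_a&\mapsto\mathrm{Proj}\big(\xi_a+\theta+\ell_\sigma(a)-\hat\theta(\xi_a)\big).
\end{aligned}$$
Each projection is the Euclidean projection onto the corresponding factor of $Z$.

At a fixed point, $y$ is a best response and each $\sigma^\lambda$ is a best response within $\Delta_\eta$. Also,
$$\hat\theta(\xi_a)=\theta+\ell_\sigma(a).\tag{1}$$
This is immediate for interior $\xi_a$. If $\xi_a=0$, the fixed-point condition gives $\theta+\ell_\sigma(a)\le-R_{l+1}$. Equality follows because $|\theta+\ell_\sigma(a)|\le R_{l+1}$ always holds. The other endpoint is symmetric.

At a fixed point, put $v_i^\lambda=Q_i^\lambda(\sigma^\lambda,y)$. Since $|Q|\le L-l$, the restriction to $\Delta_\eta$ costs at most $2L\delta$. Thus $(\sigma,y)$ supports $v$ with error $2L\delta$. Let $E_s\subseteq\mathcal B_l$ be the image of Browder's component under the continuous map to $(\theta,v)$. It is connected and meets both faces $\theta=\pm R_l$.

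**Step 2: a short walk for each state.** Take the closed cubes of side $\delta$ that are centered at points of $\mathcal B_l\cap\delta\mathbb Z^5$ and meet $E_s$. They cover the connected set $E_s$, so their intersection graph is connected. A simple path in this graph gives at most $N_0$ centers, running from $\theta=-R_l$ to $\theta=R_l$ with steps of at most $\delta$ in each coordinate.

Whenever two consecutive centers have the same $\theta$, insert between them a copy of the first with $\theta$ shifted by $\pm\delta$, staying in $\mathcal B_l$. The resulting sequence has at most $2N_0$ points, each within $3\delta/2$ of $E_s$ in the sup norm. Its heights $(\theta+R_l)/\delta$ form a walk from $0$ to $m=2R_l/\delta$.

**Step 3: one walk for all states.** Apply Lemma 4.2 with $N=2N_0$, and follow the resulting word in the walk of every state. After $k$ letters, all states are at the same height. Let $(\theta_k,v_k(s))$ be the point reached for state $s$. This defines $X_l$ and preserves the invariant.

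For each $(k,s)$, choose a fixed point from Step 1 whose image is within $3\delta/2$ of $(\theta_k,v_k(s))$. Use its $(\sigma,y)$, and let $k_a$ be an integer nearest to $\xi_a$. This rounding changes $\hat\theta$ and $\hat v$ by at most $\delta/2$. Equation (1) gives (C1). Lemma A.1 gives (C2), with error $2L\delta+6L(3\delta/2)=11L\delta$.

The width is at most
$$(4N_0+2)^{2R_L/\delta}=\exp\!\big(O(L^4\epsilon^{-1}\log^2(LA/\epsilon))\big).$$

**Step 4: pruning.** At state $s$, conditions (C1) and (C2) depend on the current label only through $(\theta_k,v_k(s))$. This point takes at most $N_0$ values. For each round and state, let all labels with the same point use the same mixed actions and successors.

At most $|\Omega|AN_0$ labels of each round now occur as successors. Delete the others, and keep only the initial label in round 0. The result is a chart satisfying both width bounds. Since $N_0=(LA/\epsilon)^{O(1)}$, Lemma 4.1 completes the proof. ∎

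## Appendix C: Proofs for Zero-Sum Games

### C.1 Proof of Lemma 4.4

For a profile $\pi=(\sigma,y)$, let $J^\lambda(\pi)$ be type $\lambda$'s expected discounted sum of $u_1^\lambda-\tau H(y)$. At each history, let $\tilde Q^\lambda(a,c)$ be $u_1^\lambda$ plus the discounted expected modified payoff from the next history on. Put
$$q^\lambda=\tilde Q^\lambda(\sigma^\lambda,\cdot),\qquad \bar q=\sum_\lambda b_\lambda q^\lambda,$$
where $b$ is the belief at that history. Since $\tau H\le\delta$, these quantities are bounded by $2L$.

In a soft equilibrium, $\sigma^\lambda$ maximizes $\tilde Q^\lambda(\cdot,y)$ over $\Delta_\eta$, and $y$ minimizes $\langle y,\bar q\rangle-\tau H(y)$. The second condition says $y\propto\exp(-\bar q/\tau)$. Beliefs are continuous in $\sigma$ because $\sigma\ge\eta$. Existence follows from Brouwer's theorem, applied over all histories with the projection map of Appendix B.2 for $\sigma$ and this exponential formula for $y$.

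Let $\pi=(\sigma,y)$ and $\pi'=(\sigma',y')$ be soft equilibria from $(l,s,\theta)$ and $(l,s,\theta')$. Put $\Delta^\lambda=J^\lambda(\pi')-J^\lambda(\pi)$, and consider the hybrid profile $\pi''=(\sigma,y')$. By backward induction, $\sigma'$ is optimal against $y'$ for each type. Hence
$$J^\lambda(\pi'')-J^\lambda(\pi)\le\Delta^\lambda .\tag{2}$$

Telescope the continuation payoffs of $\pi$ along play under $\pi''$, with $n$ counting rounds from $l$. Using $\tau\ln y=-\bar q+\text{const}$ at each history, we get
$$\begin{aligned}
J^\lambda(\pi'')-J^\lambda(\pi)
&=\mathbb E^\lambda_{\pi''}\sum_n\gamma^n\big[\langle y'-y,q^\lambda\rangle-\tau H(y')+\tau H(y)\big]\\
&=\mathbb E^\lambda_{\pi''}\sum_n\gamma^n\langle y'-y,q^\lambda-\bar q\rangle+\tau\mathcal K^\lambda,
\end{aligned}\tag{3}$$
where $\mathcal K^\lambda=\mathbb E^\lambda_{\pi''}\sum_n\gamma^n\,\mathrm{KL}(y'\|y)$.

The profiles $\pi''$ and $\pi$ induce the same posteriors from $b(\theta)$. So the first term in the last line of (3) vanishes when averaged over types. With (2), this gives
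$$\sum_\lambda b_\lambda(\theta)\Delta^\lambda\ge\tau\sum_\lambda b_\lambda(\theta)\mathcal K^\lambda.\tag{4}$$
For a single type, Pinsker's inequality and Cauchy–Schwarz bound the absolute value of that term by $4L\sqrt{2L\mathcal K^\lambda}$. Thus $-\Delta^\lambda\le\sqrt{32L^3\mathcal K^\lambda}$. Exchanging $\pi$ and $\pi'$ gives corresponding quantities $\mathcal K'^\lambda$, a counterpart of (4), and
$$(\Delta^\lambda)^2\le32L^3(\mathcal K^\lambda+\mathcal K'^\lambda).\tag{5}$$

Fix $\lambda$, and let $\phi$ and $\phi'$ be the odds $b_\lambda/b_{-\lambda}$ at $\theta$ and $\theta'$. Inequality (4) and its counterpart imply
$$\phi\Delta^\lambda+\Delta^{-\lambda}\ge\tau\phi\,\mathcal K^\lambda,\qquad
-\phi'\Delta^\lambda-\Delta^{-\lambda}\ge\tau\phi'\mathcal K'^\lambda .$$
Adding these and using (5) gives
$$(\phi-\phi')\Delta^\lambda\ge\frac{\tau\min(\phi,\phi')}{32L^3}(\Delta^\lambda)^2 .$$
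Therefore $|\Delta^\lambda|\le(32L^3/\tau)(\exp|\theta-\theta'|-1)$. Taking $\theta=\theta'$ shows that the payoffs are unique. Subdividing the interval between $\theta$ and $\theta'$ and letting the mesh tend to zero gives the Lipschitz bound. ∎

### C.2 Proof of Theorem 4.5

Let $C=32L^3/\tau$. The labels of round $l$ are the multiples $\theta_k$ of $\delta/C$ in $[-R_l,R_l]$. Their values at state $s$ are $v_1^\lambda=-v_2^\lambda=V_l^\lambda(s,\theta_k)$, with $V_L=0$.

For each label and state, take the first mixed actions $(\sigma,y)$ of a soft equilibrium. Its continuations are soft equilibria too. By Lemma 4.4, their payoffs are $V^\lambda_{l+1}(s',\theta_k+\ell_\sigma(a))$, whatever player 2's action was. With this continuation, negated for player 2:

- (S1) holds with error $\tau H(y)\le\delta$.
- (S2) holds with error $\delta+4L\delta\le5L\delta$.
- (S3) holds with error zero, since $\langle y,\bar q\rangle-\tau H(y)\le\bar q(c)$ for every $c$.

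Obtain $k_a$ by rounding $\theta_k+\ell_\sigma(a)$ toward zero. This gives (C1) and changes the continuation by at most $\delta$. Lemma A.1 then gives (C2).

The width is at most $2R_LC/\delta+1$. By Lemma 4.1,
$$K=O\big(AL^5\delta^{-4}\log(A/\delta)\log(2|\mathcal A_2|)\big),$$
which is the stated bound. ∎

## Appendix D: Proof of Theorem 5.1

We use the unscaled payoffs, so on-path gains are at most $e=1/(600t)$. We analyze one dial, then the first round, and finally count policies.

### D.1 One dial

Fix a dial with parameter $f\in[1/(2t),1/2]$ and a belief with mean $\beta$. Suppose neither player can gain more than $e$ there. Let $\bar c,\bar z,\bar r$ be the mean actions, averaged over types, and let $U$ be player 2's expected payoff. For a target sign $x$, put
$$d=1-x\bar r,\qquad D=6-xU .$$
Call the dial *wrong* if $d\ge1/2$.

**Lemma D.1.**

- **(a)** *Always $-7e\le D\le15$. If the dial is wrong, then $D\ge2$.*
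- **(b)** *If it is not wrong, then $x\bar c\ge1/4$ and $x\beta+f\ge-e$. If in addition $x\beta+f\ge6e$, then $d\le4e$ and $D\le31e$.*
- **(c)** *If it is wrong, then $x\beta<f+2e$.*

*Proof.* Put $g=\beta+f\bar z$ and $\Pi=\mathbb E[(c-z)(\lambda+fz)]$. Then $D=6d-x\Pi$ and $|\Pi|\le3$, so $D\le15$. The action $c$ is independent of $(\lambda,z,r)$, so player 2's incentive condition is
$$|g|-\bar cg\le e.\tag{6}$$
Player 1's payoff is separable in $z$ and $r$. The expected loss from each of these two choices is therefore at most $e$.

*Case 1: $x\bar c<1/4$.* Choosing $r=x$ loses at least $1/4$ against $r=0$. So $\Pr[r=x]\le4e$ and $d\ge1-4e$. The dial is wrong, and $D\ge3-24e\ge2$.

*Case 2: $x\bar c\ge1/4$.* Choosing $z=-x$ loses at least $1/2$. So $\Pr[z\ne x]\le2e$, and
$$x\beta+f-2e\le xg\le x\beta+f.\tag{7}$$
Write $\Pi=(\bar c-x)g+\mathbb E[(x-z)(\lambda+fz)]$. By (6), the first term has absolute value $(1-x\bar c)|g|\le e$. The second has absolute value at most $6e$. Hence $|D-6d|\le7e$, which completes (a).

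A dial that is not wrong falls under Case 2. There (6) gives $xg\ge-e$, so $x\beta+f\ge-e$ by (7).

Still in Case 2, suppose $x\beta+f\ge6e$. Then $xg\ge4e$, and (6) gives $x\bar c\ge3/4$. Compared with $r=x$, the choice $r=0$ loses at least $1/4$ and $r=-x$ loses at least $3/2$. Thus $d=\Pr[r=0]+2\Pr[r=-x]\le4e$, and $D\le31e$. This proves (b).

For (c), suppose $x\beta\ge f+2e$. Then $xg\ge2e$, so (6) gives $x\bar c\ge1/2$ and we are in Case 2. Also $x\beta+f\ge2f\ge6e$. The preceding paragraph gives $d\le4e$, so the dial is not wrong. ∎

### D.2 The first round

Fix a combination $x$. Let $m=\mathbb E[x_k]$ under player 2's first-round mixed action. Type $\lambda$ earns zero by not entering. By entering, it earns $6(1+2\lambda m)$ plus a continuation payoff in $[-5/2,3/2]$. The prior is uniform, so each type can gain at most $2e$. Consequently,
$$\lambda m\ge0\ \Rightarrow\ \Pr[\text{enter}\mid\lambda]\ge1-e,\qquad
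\lambda m\le-\tfrac34\ \Rightarrow\ \Pr[\text{enter}\mid\lambda]\le2e.\tag{8}$$
In particular, $\Pr[\text{enter}]\ge1/3$.

Let $b_x$ be the posterior after entry, with mean $\beta$. It does not depend on player 2's action or on the dial reached. Every dial is reached with positive probability at this belief. So Lemma D.1 applies to each dial $j$ with target $x_j$, and we index its quantities by $j$.

Conditional on entry, player 2's total payoff from action $k$ is
$$\frac1{24t}\Big(16\sum_jU_j+S_k\Big),\qquad\text{where }\ S_k=\sum_j\alpha_{kj}D_j=D_k-8\!\!\sum_{j<k,\ x_j\ne x_k}\!\!D_j .\tag{9}$$

**Lemma D.2.** *At belief $b_x$, no dial is wrong, and $\sum_jd_j<1$.*

*Proof.* Suppose $k$ is the first wrong dial. For $j<k$ with $x_j\ne x_k$, Lemma D.1(c) gives
$$x_j\beta+f_j=f_j-x_k\beta>f_j-f_k-2e\ge\frac1{2t}-2e\ge6e .$$
These dials have $D_j\le31e$ by (b). Together with (a), this gives $S_k\ge2-248te$.

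Now take any action $k'$ with $x_{k'}\ne x_k$.

- If $k'<k$, then $S_{k'}\le31e+56te$.
- If $k'>k$, then $S_{k'}$ contains the term $-8D_k\le-16$, so $S_{k'}\le15-16+56te$.

In both cases $S_k-S_{k'}\ge2-335te\ge1$. By (9), each such action loses at least $1/(72t)$ against $k$. Their total probability is therefore at most $72te\le1/8$, so $x_km\ge3/4$.

By (8) and Bayes' rule,
$$x_k\beta\ge\frac{1-3e}{1+e}>\frac12+2e\ge f_k+2e .$$
This contradicts Lemma D.1(c). Hence no dial is wrong.

By (b), a dial with $d_j>4e$ has $-e\le x_j\beta+f_j<6e$. So $f_j$ is within $6e$ of $|\beta|$. The numbers $f_j$ are spaced $1/(2t)>12e$ apart, so there is at most one such dial. Therefore $\sum_jd_j\le1/2+4te<1$. ∎

### D.3 Counting

For part 1, associate with each second-round sample policy $n$ and each type $\lambda$ the vector $r^{n,\lambda}\in[-1,1]^t$ of mean values of $r$ at the $t$ dials. There are at most $2K$ such vectors. At belief $b_x$, the vector $(\bar r_j)_j$ is their convex combination with weights $\omega_{1,n}(b_x)\,(b_x)_\lambda$. By Lemma D.2, one of them satisfies
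$$\sum_j\big(1-x_jr_j^{n,\lambda}\big)<1 .$$
Every summand is nonnegative, so $r_j^{n,\lambda}$ has sign $x_j$ for every $j$. Thus all $2^t$ sign patterns occur, and $2K\ge2^t$. Also $|\Omega|=2^t+t+1\le2^{t+1}$.

For part 2, Lemmas D.1(b) and D.2 give $x_j\bar c_j(b_x)\ge1/4$ for all $x$ and $j$. So the $2^t$ beliefs $b_x$ are distinct. List them in increasing order. Consecutive combinations differ in some coordinate, so some coordinate $j$ changes at least $(2^t-1)/t$ times. At each change, the probability $(1+\bar c_j)/2$ of action 1 passes between at most $3/8$ and at least $5/8$. ∎
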